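\documentclass[]{article}

\title{Truthful, Voluntary, Deficit-Free Trade\\ with Unrestricted Values\\ Must Choose the Deal Blindly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amsmath,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pd}{\partial}

\begin{document}
\maketitle

\begin{abstract}
A classic theorem of Hagerty and Rogerson (1987) says that a truthful, individually-rational, strongly budget-balanced mechanism for trading one item is a random posted price. With several goods, such characterizations have been proved for deterministic mechanisms.

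We characterize the randomized mechanisms by which a buyer and a seller can choose one of $M$ deals. We require truthfulness in expectation, and we require individual rationality and no deficit for every outcome of the coins. Suppose that values and costs are arbitrary reals, or that they are arbitrary positive reals and expected payments are bounded. Then, up to a null set of reports, every such mechanism is equivalent to a \emph{blind} one, which draws a single deal before reading the reports and considers no other. With strong budget balance, it is equivalent to a random take-it-or-leave-it offer. This last conclusion also holds for bounded or monotone valuations if, for example, prices come from a finite list. Examples show that the side conditions cannot be dropped.

We also answer a question of Segal-Halevi and Hassidim (2017): individually-rational payments without a deficit do not improve their competitive ratios of $1/M$ and $1/H_M$ for trade at fixed prices.
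\end{abstract}

\section{Introduction}
A seller and a buyer can make one of $M$ deals, or none. A deal may be the sale of a particular good, of a particular number of units, or of a particular bundle. Deal $i$ is worth $b_i$ to the buyer and costs the seller $c_i$, and both vectors are private. A mechanism collects reports, tosses coins, and picks a deal and payments. We make three standard requirements:
\begin{itemize}
\item \emph{Dominant-strategy incentive-compatibility (DSIC)}: whatever the other agent reports, the truth maximizes an agent's expected utility.
\item \emph{Individual rationality (IR)}: a truthful agent never ends with negative utility, whatever the coins show.
\item \emph{Weak budget balance (WBB)}: the buyer always pays at least what the seller receives. If the two amounts are always equal, the budget balance is \emph{strong (SBB)}.
\end{itemize}

For a single item, these requirements rule out efficiency \citep{ms83}, and much is known about what they allow. With SBB, the mechanism must be a random posted price \citep{hr87,cp16}. With WBB there are other mechanisms, which can be far better \citep{bns26}. For several units or goods, \citet{ggkls19} and \citet{hh21} proved that \emph{deterministic} SBB mechanisms are posted-price mechanisms. This leaves the randomized case open, since a mechanism that is truthful in expectation need not be a lottery over truthful deterministic mechanisms.

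\citet{sh17} studied randomized mechanisms when every deal has a fixed price. They showed that the best guaranteed fraction of the optimal gain-from-trade is $1/M$ in general. For identical units and submodular valuations it is $1/H_M$, where $H_M=\sum_{d=1}^M 1/d$. Their optimal mechanisms draw the deal without looking at the reports. A worst-case bound, however, does not exclude a cleverer mechanism that does well on most inputs, perhaps with the help of flexible prices. So we ask:
\begin{quote}
\emph{Can a DSIC, IR and WBB mechanism make any use of the reports in deciding which deal to consider?}
\end{quote}
Call a mechanism \emph{blind} if it draws one deal from a fixed distribution and then runs a mechanism for that deal alone. A \emph{random offer} draws both the deal and its price from a fixed distribution, and trades if both agents agree. Our main result is that, up to a null set of reports, a DSIC, IR and WBB mechanism has the trade probabilities and expected payments of:
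\begin{enumerate}
\item a blind mechanism, if values and costs range over all of $\R^M$;
\item a blind mechanism, if they range over $(0,\infty)^M$ and the seller's expected payment is bounded;
\item a random offer, in either of these two cases, if the mechanism is SBB;
\item a random offer, on any common open convex domain closed under maxima and minima, if the mechanism is SBB and does not trade when both reports lie in some nonempty open set.
\end{enumerate}
The only regularity assumption is measurability. The last item covers bounded or monotone valuations whenever prices come from a finite list.

The side conditions are needed. For instance, item 2 fails if payments may grow logarithmically with the values: we give a DSIC, IR and SBB mechanism that selects the deal maximizing $(1+b_i)/(1+c_i)$.

Segal-Halevi and Hassidim asked whether their bounds survive when the mechanism may use WBB payments. We prove that both do, even when IR and WBB are required only in expectation.

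The characterization starts by differentiating the incentive constraints of both agents, as \citet{hr87} did for one item and \citet{bbs98} did for smooth voting rules. The effect of one deal's value on another deal's probability turns out to solve the ultrahyperbolic equation of \citet{john38}. By IR and WBB, this solution is supported in a quadrant. Its Laplace transform is then a holomorphic function of the seller's costs, and we show that this function vanishes.

Section \ref{sec:model} gives the model and Section \ref{sec:tools} the common tools. Sections \ref{sec:real}, \ref{sec:positive} and \ref{sec:general} treat the three kinds of domain. Section \ref{sec:fixed} returns to fixed prices.

\section{Model}
\label{sec:model}
We add payments to the cooperation model of \citet{sh17}. There are $M\ge2$ \emph{options}, and a no-trade option $0$ with $b_0=c_0=0$. The buyer's values $b$ and the seller's costs $c$ lie in a common \emph{domain} $\Omega\subseteq\R^M$. By this we mean a nonempty open convex set that is closed under coordinatewise maximum and minimum. We write $z:=b-c$.

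\begin{example}
The seller owns $M$ goods, the buyer wants at most one, and option $i$ is the sale of good $i$. Natural domains are $(0,\infty)^M$ and $(0,1)^M$.
\end{example}

\begin{example}
Option $i$ is the sale of $i$ identical units. Increasing valuations give the domain $\{y: 0<y_1<\dots<y_M\}$. Similarly, if the options are the nonempty bundles of several goods, then the positive, strictly monotone set functions form a domain.
\end{example}

A \emph{mechanism} maps each pair of reports to a distribution over triples $(i,t_B,t_S)$: option $i$ is carried out, the buyer pays $t_B$ and the seller receives $t_S$. The utilities are $b_i-t_B$ and $t_S-c_i$. The mechanism is \emph{IR} if both are nonnegative with probability one under truthful reports. It is \emph{WBB} if $t_B\ge t_S$ with probability one, and \emph{SBB} if $t_B=t_S$ with probability one.

Let $r(b,c)=(r_1,\dots,r_M)$ be the probabilities of the options. Let $B(b,c)$ and $S(b,c)$ be the expected utilities under truthful reports. We assume that $r,B,S$ are Borel measurable. The mechanism is \emph{DSIC} if for all $b,b',c,c'\in\Omega$:
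\begin{equation}
\label{P1}\tag{P1}
\begin{aligned}
B(b,c)&\ge B(b',c)+(b-b')\cdot r(b',c),\\
S(b,c)&\ge S(b,c')-(c-c')\cdot r(b,c').
\end{aligned}
\end{equation}
Thus $B$ is convex and Lipschitz in $b$ with subgradient $r$, and $S$ is convex and Lipschitz in $c$ with subgradient $-r$. IR and WBB give $c_i\le t_S\le t_B\le b_i$ with probability one, and hence:
\begin{gather}
\label{P2}\tag{P2}
B\ge0,\qquad S\ge0,\qquad B+S\le z\cdot r\quad\text{(with equality under SBB)},\\
\label{P3}\tag{P3}
r_i(b,c)=0\quad\text{whenever } z_i<0.
\end{gather}
The proofs use the three requirements only through \eqref{P1}--\eqref{P3}.

\begin{definition}
A mechanism is \emph{blind} if it draws $i\in\{0,\dots,M\}$ from a fixed distribution and then runs a DSIC, IR and WBB mechanism that reads only $(b_i,c_i)$ and chooses between $i$ and $0$.

A \emph{random offer} draws $i\in\{0,\dots,M\}$ and a price $p$ from a fixed joint distribution, and trades option $i$ at price $p$ iff $c_i<p<b_i$.

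Two mechanisms are \emph{equivalent} if their functions $r,B,S$ agree almost everywhere (a.e.) in $\Omega\times\Omega$.
\end{definition}

Blind mechanisms are clearly DSIC, IR and WBB, and random offers are also SBB. Our task is the converse.

\section{Interaction between options}
\label{sec:tools}
Fix a DSIC, IR and WBB mechanism. All derivatives are taken in the sense of distributions, so they exist and commute. The functions $B,S$ are locally bounded by \eqref{P2}, and \eqref{P1} gives $\pd_{b_i}B=r_i=-\pd_{c_i}S$. For $i\ne j$ we can therefore define the \emph{interactions}
\[
\phi_{ij}:=\pd_{b_j}r_i=\pd_{b_i}r_j,
\qquad
\psi_{ij}:=\pd_{c_j}r_i=\pd_{c_i}r_j .
\]

\begin{lemma}
\label{lem:pde}
(a) Both $\phi_{ij}$ and $\psi_{ij}$ vanish where $z_i<0$ or $z_j<0$.

(b) Every $r_i$, and hence every interaction, solves the equations
\begin{equation}
\label{eq:john}
\pd_{b_k}\pd_{c_l}f=\pd_{b_l}\pd_{c_k}f\qquad\text{for all }k,l.
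\end{equation}
In the coordinates $(c,z)$ they read $\pd_{z_k}\pd_{c_l}f=\pd_{z_l}\pd_{c_k}f$.

(c) Under SBB, $\sum_k z_k\,\pd_{b_k}\pd_{c_j}r_i=0$ for all $i,j$, including $i=j$.
\end{lemma}
\begin{proof}
(a) Each interaction is a derivative of $r_i$ and also of $r_j$. Apply \eqref{P3}.

(b) We have $\pd_{b_k}\pd_{c_l}r_i=\pd_{b_i}\pd_{c_l}r_k=\pd_{b_i}\pd_{c_k}r_l=\pd_{b_l}\pd_{c_k}r_i$. The change of coordinates replaces $\pd_{b_k}$ by $\pd_{z_k}$ and $\pd_{c_k}$ by $\pd_{c_k}-\pd_{z_k}$, and the extra terms cancel.

(c) Applying $\pd_{b_i}$ to $B+S=z\cdot r$ gives $\pd_{b_i}S=\sum_k z_k\pd_{b_k}r_i$. Now apply $\pd_{c_j}$:
\[
-\pd_{b_i}r_j=-\pd_{b_j}r_i+\sum_k z_k\,\pd_{b_k}\pd_{c_j}r_i .
\]
The two first-order terms are equal.
\end{proof}

The next lemma is the main tool. Let $D\subseteq\R^2$ be open and convex. Call a smooth function $f(y,z)$ on $D\times\R^2$ \emph{admissible} if:
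\begin{itemize}
\item it vanishes where $z_1<-1$ or $z_2<-1$;
\item it and its derivatives of order at most two are bounded by a polynomial in $|z|$;
\item $\pd_{y_1}\pd_{z_2}f=\pd_{y_2}\pd_{z_1}f$.
\end{itemize}
For $\zeta\in\mathbb{C}^2$ with positive real parts, define
\[
L(y,\zeta):=\int_{\R^2} f(y,z)\,e^{-\zeta\cdot z}\,dz,
\]
where the dot product is bilinear. Let $Z:=\{(1+\ii\xi_1,\,1-\ii\xi_2):\xi_1,\xi_2>0\}$.

\begin{lemma}
\label{lem:laplace}
Let $f$ be admissible. Then:

(a) $\nabla_yL(y,\zeta)$ is a complex multiple of $\zeta$.

(b) For $\zeta\in Z$, the map $y\mapsto u=\zeta\cdot y$ identifies $\R^2$ with $\mathbb{C}$, and $L(\cdot,\zeta)$ is a holomorphic function of $u$.

(c) For each $y$, the values $L(y,\zeta)$ for $\zeta\in Z$ determine $f(y,\cdot)$.
\end{lemma}
\begin{proof}
Integration by parts turns the equation for $f$ into $\zeta_2\pd_{y_1}L=\zeta_1\pd_{y_2}L$, which is (a).

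For $\zeta\in Z$ the ratio $\zeta_1/\zeta_2$ is not real. So $y\mapsto u$ is a bijection, and
\[
\zeta_2\pd_{y_1}-\zeta_1\pd_{y_2}=(\zeta_2\overline{\zeta_1}-\zeta_1\overline{\zeta_2})\,\pd/\pd\overline{u}
\]
with a nonzero coefficient. Hence (a) is the Cauchy--Riemann equation, which proves (b).

The values in (c) give the Fourier transform of $f(y,z)e^{-z_1-z_2}$ on an open set. This function decays exponentially, so its Fourier transform is real-analytic and is determined by those values.
\end{proof}

The third lemma reduces all our characterizations to showing that the interactions vanish.

\begin{lemma}
\label{lem:assemble}
Suppose that all $\phi_{ij}$ vanish, or that all $\psi_{ij}$ vanish.

(a) If $\Omega$ is a product of intervals, then the mechanism is equivalent to a blind mechanism.

(b) If the mechanism is SBB, then it is equivalent to a random offer.
\end{lemma}
\begin{proof}
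\emph{Probabilities.} Suppose all $\phi_{ij}$ vanish. Then $\psi_{ij}=\pd_{c_j}r_i$ does not depend on $b_k$ for $k\ne i$. Since $\psi_{ij}=\pd_{c_i}r_j$, it does not depend on $b_i$ either. For each $c\in\Omega$ there is $b\in\Omega$ with $b_i<c_i$, so Lemma \ref{lem:pde}(a) gives $\psi_{ij}=0$. The reverse implication is symmetric. So in both cases all interactions vanish.

As $\Omega\times\Omega$ is convex, $r_i=X_i(b_i,c_i)$ a.e.\ for some function $X_i$. By convexity of $B$ and $S$, $\pd_{b_i}X_i\ge0\ge\pd_{c_i}X_i$. The average of $X_i$ over $(b_i-h,b_i)\times(c_i,c_i+h)$ is continuous in $(b_i,c_i)$ and increases as $h\downarrow0$. Replace $X_i$ by the limit of these averages, which changes it only on a null set. Now $X_i$ is nondecreasing in $b_i$, nonincreasing in $c_i$, lower semicontinuous, and zero for $b_i\le c_i$. In particular,
\begin{equation}
\label{eq:onesided}
X_i(b_i',c_i')\to X_i(b_i,c_i)\qquad\text{as } b_i'\uparrow b_i,\ c_i'\downarrow c_i .
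\end{equation}

The inequality $\sum_iX_i(b_i,c_i)\le1$ holds a.e., and so everywhere by lower semicontinuity. Let $w_i:=\sup X_i$. For each $i$ choose a profile at which $X_i$ is almost $w_i$. Take the maximum of the $M$ value vectors and the minimum of the $M$ cost vectors. At the resulting profile every $X_i$ is almost $w_i$. Hence $\sum_iw_i\le1$.

\emph{Utilities.} For $b_i>c_i$ define
\[
B_i:=\int_{c_i}^{b_i}X_i(t,c_i)\,dt,\qquad
S_i:=\int_{c_i}^{b_i}X_i(b_i,t)\,dt,\qquad
R_i:=z_iX_i-B_i-S_i,
\]
and let all three be zero otherwise. For a.e.\ $c$, the function $B-\sum_iB_i$ is Lipschitz in $b$ with zero gradient a.e. It vanishes when $b<c$ in every coordinate, by \eqref{P2} and \eqref{P3}. So $B=\sum_iB_i$ a.e., and likewise $S=\sum_iS_i$ a.e. By \eqref{P2}, $\sum_iR_i\ge0$ a.e., with equality under SBB.

\emph{Part (a).} In a product domain we can take $b_j<c_j$ for all $j\ne i$, whatever $(b_i,c_i)$ is. So $R_i\ge0$ a.e., and then everywhere by \eqref{eq:onesided} and bounded convergence. If $w_i>0$, consider the mechanism that trades option $i$ with probability $X_i/w_i$, and upon trade charges $b_i-B_i/X_i$ and pays $c_i+S_i/X_i$. Its allocation is monotone and its expected payments are those of \citet{myerson81}, so it is DSIC. It is IR because $B_i,S_i\ge0$, and WBB because $R_i\ge0$. Running it with probability $w_i$, for each $i$, gives the required blind mechanism.

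\emph{Part (b).} This step is the one-item argument of \citet{hr87}. Lemma \ref{lem:pde}(c) with $j=i$ gives $z_i\,\pd_{b_i}\pd_{c_i}X_i=0$. So on the convex set $\{b_i>c_i\}$ we have $X_i=F_i(b_i)-G_i(c_i)$ a.e., with $F_i,G_i$ nondecreasing. Since $X_i\ge0$, we have $F_i\ge G_i$ a.e. Substitution gives
\[
R_i=-\int_{c_i}^{b_i}\big(F_i(t)-G_i(t)\big)\,dt\ \le\ 0\qquad\text{for a.e. } b_i>c_i .
\]
As $\sum_iR_i=0$, every $R_i$ vanishes a.e., so $F_i=G_i$ a.e. Let $\mu_i:=dF_i$. Then $X_i(b_i,c_i)=\mu_i\big((c_i,b_i)\big)$ a.e., and hence everywhere by \eqref{eq:onesided}. In particular $\mu_i$ has mass $w_i$. The random offer that draws $i$ with probability $w_i$, and then $p$ from $\mu_i/w_i$, has probabilities $X_i$ and utilities $\sum_iB_i$ and $\sum_iS_i$.
\end{proof}

\begin{remark}
\label{rem:ties}
In part (b) the only exceptional profiles are \emph{ties}, where some $b_i$ or $c_i$ is an atom of $\mu_i$. To see this, let $r^*,B^*,S^*$ belong to the random offer, and let $c$ have no ties. For a.e.\ $b$, continuity gives $S(b,\cdot)=S^*(b,\cdot)$. This function is differentiable at $c$, so $r(b,c)=r^*(b,c)$ for a.e.\ $b$. Hence $B(\cdot,c)=B^*(\cdot,c)$. This function is differentiable at every $b$ without ties, so $r=r^*$ there, and $S=S^*$ follows from SBB.
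\end{remark}

\paragraph{Smoothing.} Fix $\eps\in(0,1/2)$. A tilde denotes convolution with a smooth probability density supported in $[-\eps,\eps]^{2M}$. The functions $\tilde r,\tilde B,\tilde S$ are smooth and satisfy \eqref{P1}. Each $\tilde r_i$ solves \eqref{eq:john} and has bounded derivatives. Moreover,
\begin{equation}
\label{eq:smooth}
\tilde B,\tilde S\ge0,\qquad \tilde B+\tilde S\le z\cdot\tilde r+1,\qquad \tilde r_i=0\text{ when }z_i<-2\eps .
\end{equation}
A distribution vanishes if its smoothings vanish for all small $\eps$. By renumbering the options, it is enough to treat the interaction of options $1$ and $2$.

\section{Unrestricted values}
\label{sec:real}
We begin with two mechanisms on $\R^M$ that are not blind. Each misses one requirement.

\begin{example}
The two-sided Vickrey mechanism picks the option with the largest $z_i$, if that is positive, charges the buyer $c_i$ and pays the seller $b_i$. It is DSIC and IR but runs a deficit.

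Another mechanism offers a fair lottery between options $1$ and $2$ at price zero, and carries it out iff $c_1+c_2<0<b_1+b_2$. It is DSIC and SBB, but it is individually rational only in expectation.
\end{example}

\begin{theorem}
\label{thm:real}
Let $\Omega=\R^M$. Every DSIC, IR and WBB mechanism is equivalent to a blind mechanism. If it is SBB, then it is equivalent to a random offer.
\end{theorem}

The following lemma says that a fixed gain is rarely realized, on average over all cost levels. \citet{bns26} use a related averaging argument for one item.

\begin{lemma}
\label{lem:average}
Fix all coordinates other than $b_1,c_1$, and write $\rho(b_1,c_1)$ for $\tilde r_1$. Then for every $t\in\R$,
\[
a_N(t):=\frac1N\int_0^N\rho(y+t,y)\,dy\ \longrightarrow\ 0\qquad\text{as }N\to\infty .
\]
\end{lemma}
\begin{proof}
Let $t>0$. At $(b_1,c_1)=(y+t,y)$, \eqref{P1} and \eqref{eq:smooth} give
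\[
\int_0^t\rho(y+\sigma,y)\,d\sigma+\int_0^t\rho(y+t,y+\sigma)\,d\sigma
\ \le\ \tilde B+\tilde S\ \le\ t\,\rho(y+t,y)+C,
\]
where $C=1+\max_{k\ne1}|z_k|$ does not depend on $y$ or $t$. Average over $y\in[0,N]$. Shifting this range by $\sigma$ changes an average by at most $\sigma/N$, so
\[
2\int_0^ta_N(\sigma)\,d\sigma\ \le\ t\,a_N(t)+C+t^2/N .
\]
The functions $a_N:\R\to[0,1]$ are nondecreasing. By Helly's selection theorem, every sequence $N\to\infty$ has a subsequence along which they converge pointwise. Any such limit $a$ is nondecreasing and satisfies $2\int_0^ta\le t\,a(t)+C$. Dividing by $t$ and letting $t\to\infty$ gives $2\sup a\le\sup a$. So $a=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Fix $b_k,c_k$ for $k\ge3$. For $y,z\in\R^2$, let $f(y,z)$ be the value of $\tilde\phi_{12}$ at $(c_1,c_2)=y$ and $(b_1,b_2)=y+z$. By Lemma \ref{lem:pde}, $f$ is admissible with $D=\R^2$, and it is bounded.

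For $\zeta\in Z$, Lemma \ref{lem:laplace}(b) makes $L(\cdot,\zeta)$ a bounded entire function. By Liouville's theorem it is constant. By Lemma \ref{lem:laplace}(c), $f(y,z)=f(z)$ does not depend on $y$. Therefore, in the same coordinates,
\[
\tilde r_1(y;z_1,z_2)-\tilde r_1(y;z_1,z_2')=\int_{z_2'}^{z_2}f(z_1,t)\,dt .
\]
Average over $y_1\in[0,N]$. The right side is unchanged, while the left side tends to zero by Lemma \ref{lem:average}. So $f=0$. Thus all $\phi_{ij}$ vanish, and Lemma \ref{lem:assemble} completes the proof.
\end{proof}

The conclusion about probabilities extends to a group choosing a joint project.

\begin{corollary}
Suppose each of $n\ge2$ agents has an arbitrary value vector $v^k\in\R^M$, with value zero for option $0$. Consider a measurable DSIC mechanism in which, with probability one, every truthful agent has nonnegative utility and the total payment collected is nonnegative. Then each $r_i$ is a.e.\ a function of $(v^1_i,\dots,v^n_i)$ alone, and $\sum_i\operatorname{ess\,sup}r_i\le1$.
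\end{corollary}
\begin{proof}
Fix the reports of all agents except $k$ and $l$, and let $o$ be their sum. Put $b=v^k+o$ and $c=-v^l$, and let $B,S$ be the expected utilities of $k$ and $l$. Then \eqref{P1}--\eqref{P3} hold, so the proof above shows that $\pd r_i/\pd v^k_j=0$ for $j\ne i$. By Fubini's theorem this also holds jointly in all reports, which gives the first claim. The second follows because the $r_i$ depend on disjoint sets of variables and sum to at most one.
\end{proof}

\section{Positive values}
\label{sec:positive}
In this section $\Omega=(0,\infty)^M$. Here the reports \emph{can} be used to select the option.

\begin{example}
\label{exm:ratio}
The \emph{Best-Ratio mechanism} selects an option $i$ maximizing $q_i:=(1+b_i)/(1+c_i)$. It draws an independent price $p>0$ with density $(1+p)^{-2}$, and trades $i$ at price $p$ iff $c_i<p<b_i$. It is clearly IR and SBB.

If option $i$ is selected and $q_i\ge1$, the truthful expected utilities are
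\[
\int_{c_i}^{b_i}\frac{b_i-p}{(1+p)^2}\,dp=q_i-1-\ln q_i,
\qquad
\int_{c_i}^{b_i}\frac{p-c_i}{(1+p)^2}\,dp=\ln q_i-1+\frac1{q_i}.
\]
They are zero if $q_i\le1$. Both are nondecreasing in $q_i$, so the selected option is the best one for each agent. A lie leads to some option $j$, and then yields at most the truthful utility from the random price on $j$. So the mechanism is DSIC.

Every $r_i$ is close to $1$ on some open set, so the mechanism is not equivalent to a blind one. Its expected payment is at most $\ln(1+\max_ib_i)$.
\end{example}

The growth of the payments in this example, slow as it is, cannot be removed.

\begin{theorem}
\label{thm:positive}
Let $\Omega=(0,\infty)^M$. Every DSIC, IR and WBB mechanism in which the expected payment to the seller is bounded is equivalent to a blind mechanism. If it is also SBB, then it is equivalent to a random offer.
\end{theorem}

Let $T$ be the bound, so that $0\le S\le T$. The smoothed functions are defined when all coordinates exceed $\eps$. Fix $c_k>\eps$ for $k\ge3$, and consider only $c_1,c_2>4\eps$.

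\begin{lemma}
\label{lem:tail}
For $i=1,2$ there is a nonincreasing function $\tau_i$ such that $\tilde r_i(b,c)\le\tau_i(c_i)$ for all $b$ and all such $c$, and $t\,\tau_i(t)\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Take $i=1$. As $b_1\to\infty$, $\tilde r_1$ increases to a limit, which equals $\lim\tilde B/b_1$. Since $\tilde B$ is Lipschitz in $b$, this limit does not depend on $b_2,\dots,b_M$.

Evaluate the limit with $b_2=3\eps/2$. There $z_2<-2\eps$, so $\tilde r_2$ vanishes nearby and $\pd_{c_2}\tilde r_1=\pd_{c_1}\tilde r_2=0$. So the limit does not depend on $c_2$ either. Call it $\tau_1(c_1)$.

The function $\tau_1$ is nonincreasing because $\tilde S$ is convex in $c$. From $\tilde r_1=-\pd_{c_1}\tilde S$ we get $\int_{4\eps}^\infty\tilde r_1\,dc_1\le T$. By monotone convergence, $\int_{4\eps}^\infty\tau_1\le T$. Hence $t\,\tau_1(t)\le2\int_{t/2}^t\tau_1\to0$.
\end{proof}

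\begin{proof}[Proof of Theorem \ref{thm:positive}]
Fix also $b_k>\eps$ for $k\ge3$, and let $D=(0,\infty)^2$. Let $f(y,z)$ be the value of $\tilde\phi_{12}$ at $c_i=y_i+4\eps$ and $b_i=c_i+z_i$, for $i=1,2$. It is defined when $z_1,z_2>-3\eps$, and vanishes when $z_1<-2\eps$ or $z_2<-2\eps$. Extended by zero, it is admissible.

\emph{A bound on $L$.} The Hessian of $\tilde B$ in $(b_1,b_2)$ is positive semidefinite, so
\[
|f|\le\tfrac12\big(\pd_{b_1}\tilde r_1+\pd_{b_2}\tilde r_2\big).
\]
Suppose $\zeta_1,\zeta_2$ both have real part $\delta\in(0,1]$. The term $\pd_{b_1}\tilde r_1$ is nonnegative, and its integral over $z_1\ge-2\eps$ is at most $\tau_1(c_1)$. On the support of $f$ we have $e^{-\delta z_1}\le e$, and the integral of $e^{-\delta z_2}$ over $z_2\ge-2\eps$ is at most $e/\delta$. The other term is symmetric. Therefore
\begin{equation}
\label{eq:decay}
|L(y,\zeta)|\ \le\ \frac{e^2}{2\delta}\Big(\tau_1(y_1+4\eps)+\tau_2(y_2+4\eps)\Big).
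\end{equation}

\emph{A holomorphic function with zero boundary values.} Fix real numbers $u,\xi>0$. For $\lambda=\delta+\ii\eta$ in the half-strip $\{\delta>0,\ |\eta|<\xi\}$, define
\[
\zeta(\lambda):=(\lambda+\ii\xi,\ \lambda-\ii\xi),\qquad
y(\lambda):=\frac{u}{2\xi\delta}\,(\xi-\eta,\ \xi+\eta)\in D .
\]
A direct calculation gives $\zeta(\lambda)\cdot y(\lambda)=u$. Since $\zeta$ is holomorphic in $\lambda$, differentiating this identity gives $\zeta\cdot\pd y/\pd\overline\lambda=0$.

Let $G(\lambda):=L(y(\lambda),\zeta(\lambda))$. The function $L$ is continuously differentiable and is holomorphic in $\zeta$. By Lemma \ref{lem:laplace}(a), $\nabla_yL$ is a multiple of $\zeta$. So
\[
\pd G/\pd\overline\lambda=\nabla_yL\cdot\pd y/\pd\overline\lambda=0,
\]
that is, $G$ is holomorphic.

For $|\eta|\le\xi/2$, both coordinates of $y(\lambda)$ are at least $u/(4\delta)$. By \eqref{eq:decay} and Lemma \ref{lem:tail}, $G(\delta+\ii\eta)\to0$ as $\delta\downarrow0$, uniformly in these $\eta$. By the Schwarz reflection principle, $G$ extends holomorphically across this boundary segment, on which it is zero. Hence $G$ vanishes on the whole half-strip.

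\emph{Conclusion.} Every $\zeta\in Z$ equals $\zeta(\lambda)$ for some $\xi$ and $\lambda$, and $u>0$ was arbitrary. So the holomorphic function $L(\cdot,\zeta)$ of Lemma \ref{lem:laplace}(b) vanishes along a ray in $D$, and therefore on all of $D$. By Lemma \ref{lem:laplace}(c), $f=0$. Thus all $\phi_{ij}$ vanish, and Lemma \ref{lem:assemble} applies.
\end{proof}

\section{General domains}
\label{sec:general}
When values are bounded, bounded payments no longer force blindness.

\begin{example}
\label{exm:difference}
On $\Omega=(0,1)^M$, select the option with the largest $z_i$ and post a uniformly random price in $(0,1)$ for it. Each agent gets $\max(z_i,0)^2/2$, so the argument of Example \ref{exm:ratio} shows that this mechanism is DSIC, IR and SBB. (In expectation, it is the Vickrey mechanism with a uniformly random reserve.) As before, every $r_i$ comes close to $1$, so it is not equivalent to a blind mechanism.
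\end{example}

The prices in Examples \ref{exm:ratio} and \ref{exm:difference} are spread over the whole domain. We show that, under SBB, any hole in the prices forces a random offer.

\begin{definition}
A mechanism has a \emph{gap} if there is a nonempty open set $W\subseteq\Omega$ such that $r(b,c)=0$ whenever $b,c\in W$.
\end{definition}

\begin{theorem}
\label{thm:general}
On any domain $\Omega$, every DSIC, IR and SBB mechanism with a gap is equivalent to a random offer.
\end{theorem}

The Laplace transform needs $z$ to range over an unbounded set. SBB provides this even when $\Omega$ is bounded. In the next lemma and its use, we work in the coordinates $(c,z)$.

\begin{lemma}
\label{lem:extend}
Assume SBB and a gap $W$. Let $\Omega'$ be an open convex set that meets $W$ and has compact closure in $\Omega$. There is a distribution $\Psi$ on $\Omega'\times\R^M$ such that:

(a) $\Psi=\psi_{12}$ wherever both are defined;

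(b) $\Psi$ solves \eqref{eq:john}, and vanishes where $z_1<0$ or $z_2<0$;

(c) $\Psi=0$ on $W'\times\R^M$ for some open ball $W'\subseteq\Omega'$;

(d) the smoothing $\tilde\Psi$ and each of its derivatives are $O(1+|z|)$, uniformly in $c$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:pde}(c) says that $z\cdot\nabla_z\psi_{12}=0$. By convexity, the set $\{(c,z):c,c+z\in\Omega\}$ is mapped into itself by $z\mapsto\theta z$ for $\theta\in(0,1]$. The derivative of $\psi_{12}(c,\theta z)$ with respect to $\theta$ is zero, so $\psi_{12}(c,\theta z)=\psi_{12}(c,z)$.

Choose $h>0$ such that $c+z\in\Omega$ whenever $c\in\Omega'$ and $|z|<h$. On $\{|z|<h/\theta\}$ define $\Psi(c,z):=\psi_{12}(c,\theta z)$. By the invariance just shown, these definitions agree for different $\theta$, and (a) holds.

Rescaling $z$ preserves both properties in (b), which hold for $\psi_{12}$ by Lemma \ref{lem:pde}. For (c), take a ball $W'$ whose closure lies in $W\cap\Omega'$. Then $r=0$ for $c\in W'$ and all small $z$, and the invariance does the rest. Finally, on $\{|z|<h/\theta\}$,
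\[
\Psi=\big(\pd_{c_2}-\theta^{-1}\pd_{z_2}\big)\big[r_1(c+\theta z,\,c)\big].
\]
The bracket is bounded by one. Taking $\theta^{-1}$ of order $1+|z|$ gives (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The function $\tilde\Psi$ is defined on $\Omega''\times\R^M$, where $\Omega''$ is the open convex set of points whose closed $\eps$-cube lies in $\Omega'$. For small $\eps$, it vanishes on $W''\times\R^M$ for some open ball $W''\subseteq\Omega''$.

Let $c\in\Omega''$. Choose $c^0\in W''$ with $(c^0_1,c^0_2)\ne(c_1,c_2)$. Then there is an $M\times2$ matrix $A$ whose first two rows form the identity and whose range contains $c-c^0$. For any $z^0\in\R^M$ with $z^0_1=z^0_2=0$, define
\[
f(y,z):=\tilde\Psi(c^0+Ay,\ z^0+Az),\qquad y\in D:=\{y:c^0+Ay\in\Omega''\},\quad z\in\R^2 .
\]
We have
\[
(\pd_{y_1}\pd_{z_2}-\pd_{y_2}\pd_{z_1})f=\sum_{k,l}A_{k1}A_{l2}\,(\pd_{c_k}\pd_{z_l}-\pd_{c_l}\pd_{z_k})\tilde\Psi=0 .
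\]
Together with Lemma \ref{lem:extend}(b) and (d), this shows that $f$ is admissible.

For $\zeta\in Z$, the holomorphic function $L(\cdot,\zeta)$ vanishes near $y=0$, and hence on all of $D$. By Lemma \ref{lem:laplace}(c), $f=0$. Every vector in $\R^M$ has the form $z^0+Az$, so $\tilde\Psi(c,\cdot)=0$.

Letting $\eps\to0$ gives $\Psi=0$. The sets $\Omega'$ exhaust $\Omega$, so $\psi_{12}=0$. Thus all $\psi_{ij}$ vanish, and Lemma \ref{lem:assemble}(b) applies.
\end{proof}

\begin{remark}
SBB cannot be weakened to WBB in Theorem \ref{thm:general}. On $(0,1)^M$, trade the option with the largest $z_i$ iff $z_i>1/2$, charge $c_i+1/2$ and pay $b_i-1/2$. This Vickrey mechanism with a reserve is DSIC, IR and WBB and has a gap, but it is not equivalent to a blind mechanism.
\end{remark}

\section{Bilateral Trade with Fixed Prices}
\label{sec:fixed}
We now return to the setting of \citet{sh17}. First we describe all of its IR mechanisms on the domains of Section \ref{sec:model}.

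\begin{corollary}
\label{cor:fixed}
On any domain, let a DSIC, IR and SBB mechanism trade each option only at prices from a finite list. Then it is equivalent to a random offer.

In particular, suppose option $i$ has a single price $p_i$. Then there are $w_1,\dots,w_M\ge0$ with $\sum_iw_i\le1$ such that
\[
r_i(b,c)=w_i\cdot\mathbf{1}[c_i<p_i<b_i]
\]
at every profile with $b_j\ne p_j$ and $c_j\ne p_j$ for all $j$.
\end{corollary}
\begin{proof}
Let $W\subseteq\Omega$ be an open box whose $i$-th side contains no listed price of option $i$. By IR, a trade of option $i$ needs a listed price in $[c_i,b_i]$. So $W$ is a gap, and Theorem \ref{thm:general} applies. With a single price, IR forces $\mu_i$ to be concentrated at $p_i$, and Remark \ref{rem:ties} gives the formula.
\end{proof}

\begin{remark}
So the Uniform-Random mechanism of Segal-Halevi and Hassidim, which has $w_i=1/M$, is the only DSIC and IR mechanism at fixed prices on these domains, apart from weights and ties. The first sentence of the proof also works for a price ceiling, provided that $\Omega$ has a point with all coordinates above the ceiling.
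\end{remark}

Next we keep the fixed prices in the benchmark but allow the mechanism any payments. Subtract $p_i$ from $b_i$, from $c_i$ and from the payments made under option $i$, and write $s:=-c$. Then $b$ and $s$ are the agents' utilities at the fixed prices. The benchmark is
\[
OPT(b,s):=\max\{b_i+s_i:\ 0\le i\le M,\ b_i\ge0,\ s_i\ge0\}.
\]
A mechanism has \emph{competitive ratio} $\alpha\ge0$ if always $r\cdot(b+s)\ge\alpha\cdot OPT(b,s)$. A vector $v$, with $v_0=0$, is \emph{submodular} if $v_i-v_{i-1}$ is nonincreasing in $i$. The next theorem does not rely on the characterization.

\begin{theorem}
\label{thm:ratio}
Consider a DSIC mechanism with payments that is IR and WBB, even if only in expectation over its coins. Its competitive ratio is:
\begin{itemize}
\item at most $1/M$, if all sufficiently small vectors $b,s$ are possible;
\item at most $1/H_M$, if all sufficiently small submodular vectors $b,s$ are possible.
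\end{itemize}
\end{theorem}

Both bounds are attained without payments by the mechanisms of \citet{sh17}. The types in the proof are adapted from their induction for the submodular case.

\begin{proof}
Fix $0<a_1<\dots<a_M$ and set $1/a_{M+1}:=0$. For $d=1,\dots,M+1$ let $s^d_i:=1-a_i/a_d$, and let $s^0:=0$. Take small $\lambda,\eps>0$. Let $r^d$ be the probabilities and $S^d$ the seller's expected utility when $b=\lambda a$ and $s=\eps\lambda s^d$.

For $1\le d\le M$ we have $s^d_d=0$, so $OPT\ge\lambda a_d$. Since $r^d\cdot s^d\le1$, the competitive ratio gives
\[
r^d\cdot a\ \ge\ \alpha a_d-\eps .
\]
A seller of type $d+1$ can report type $d$, so
\[
S^{d+1}\ \ge\ S^d+\eps\lambda\Big(\frac1{a_d}-\frac1{a_{d+1}}\Big)\,r^d\cdot a .
\]
A seller of type $0$ can report type $M+1$, so $S^0\ge S^{M+1}-\eps\lambda$. Summing, and using $S^1\ge0$:
\begin{equation}
\label{eq:chain}
\frac{S^0}{\eps\lambda}\ \ge\ \alpha\sum_{d=1}^M\Big(1-\frac{a_d}{a_{d+1}}\Big)-\frac{\eps}{a_1}-1 .
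\end{equation}

Now we bound $S^0$ from above. Let $g(\lambda)$ be the buyer's expected utility at $(\lambda a,0)$. It is convex and nonnegative, and $g(0)=0$ by IR and WBB. So $g(\lambda)/\lambda$ has a finite limit as $\lambda\downarrow0$. By WBB and then DSIC,
\[
S^0\ \le\ \lambda\,r^0\cdot a-g(\lambda)\ \le\ g(2\lambda)-2g(\lambda)\ =\ o(\lambda).
\]
Let $\lambda\to0$ and then $\eps\to0$ in \eqref{eq:chain}. We obtain
\[
\alpha\sum_{d=1}^M\Big(1-\frac{a_d}{a_{d+1}}\Big)\ \le\ 1 .
\]
With $a_i=K^i$ and $K\to\infty$, the sum tends to $M$. With $a_i=i$, the sum is $H_M$ and all the vectors used are submodular.
\end{proof}

\section{Conclusion}
For unrestricted values, and for positive values with bounded expected payments, designing a DSIC, IR and WBB mechanism for $M$ options reduces to choosing a lottery over one-option mechanisms. Under SBB, only the distribution of a single offer remains to be chosen.

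Two questions remain.

1. Examples \ref{exm:ratio} and \ref{exm:difference} use the reports to select the option. What are all the mechanisms that do so on $(0,\infty)^M$ and on $(0,1)^M$?

2. Our characterizations need values and costs to range over the same domain. With submodular valuations for identical units, the buyer's values are concave while the seller's costs are convex, and one can trade unit by unit at a fixed price \citep{ggkls19}. Is every randomized DSIC, IR and SBB mechanism with bounded prices in that setting equivalent to a lottery over deterministic ones?

\end{document}
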